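# Almost Normal Matrices with Prescribed Spectrum and a Nearness Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The equation $X^HX-XX^H=CX-XC$, which defines almost normal matrices, says that $X$ is a critical point of the Frobenius distance from $C^H$ on its own similarity class. For every $C\in\mathbb C^{n\times n}$ it therefore has solutions with any prescribed spectrum. We ask for which $C$ the nearest solutions are free of competing local minima.

Suppose that $n\ge5$ and $\ker C\cap\ker C^H\ne\{0\}$, as happens when $\operatorname{rank}C<n/2$. We prove that the distance has connected sublevel sets for every spectrum if and only if $C$ is a multiple of a Hermitian matrix or is *bordered*, that is, unitarily similar to a matrix supported on its first row and column. Every other such $C$ has nonglobal local minima for an open set of spectra. For bordered $C$ of order $n\geq 5$, the squared distance is the supremum of an explicit function over the ellipses of the complex plane.

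**Keywords** Almost normal matrix, prescribed spectrum, matrix nearness, local minima

## 1 Introduction

Among the matrices with given eigenvalues, the normal ones are those of least Frobenius norm. Thus $X^HX-XX^H=0$ can be solved with any spectrum, and the solution is unique up to unitary similarity. Almost normal matrices, introduced in [3], are the solutions of
$$
X^HX-XX^H=CX-XC \tag{1}
$$
with $C$ of low rank. Bevilacqua, Del Corso and Gemignani [4] regard $C$ as given and reduce a solution to block tridiagonal form. They treat $C$ of rank one, the antihermitian $C$ arising from perturbed Hermitian matrices, and the $C$ of rank two arising from companion matrices. They also note that solutions are never unique. This leads to the question studied here: given $C$, which spectra occur, and does each spectrum have a distinguished solution, as it does for $C=0$?

The first part is easy. Equation (1) states that $(X-C^H)^H$ commutes with $X$. By the classical description of the normal space to a similarity class [1], this means that $X-C^H$ is orthogonal to the class of $X$. Hence a matrix nearest to $C^H$ among those with prescribed eigenvalues solves (1). The second part becomes a question about the local minima of a nonconvex nearness problem.

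Schur and staircase forms turn problems of this kind into minimizations over the unitary group [11, 12]. Noferini and Poloni [12] do so for spectra confined to a closed set. They solve two real problems of order two in closed form, but in general their method cannot guarantee a global minimum. If both the datum and the competitors are normal, the Hoffman–Wielandt theorem gives the answer [13]. Singular value characterizations and bounds are known in the spectral norm [8, 9]. We know of no global solution in the Frobenius norm for nonnormal data of arbitrary order and general spectrum, even in rank one.

In Section 2 we attach a lower bound for the distance to every ellipse. For nonnormal $C$ of rank one, and no eigenvalue of multiplicity $n-1$ or more, a circle attains the bound and yields an explicit nearest solution. For bordered $C$ and $n\ge5$, the best bound is exact and all sublevel sets are connected. If moreover the two border vectors are independent, then for almost every spectrum there is just one local minimizer $X$, up to the unitary symmetries of $C$. The eigenvalues of $X-C^H$ are then obtained by reflecting in an ellipse the eigenvalues of $X$ that lie outside it.

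Section 3 treats multiples of Hermitian matrices. Section 4 proves that, for $n\ge5$ and $\ker C\cap\ker C^H\neq\{0\}$, no other $C$ has connected sublevel sets for all spectra. Hermitian and rank-one matrices are also the classical cases of convexity of the $C$-numerical range [14, 15]; here the second class widens to the bordered matrices.

## 2 Reflection of the eigenvalues

Throughout, $M=C^H$, norms are Frobenius or Euclidean, and $\sigma_j(\cdot)$ are the singular values in decreasing order. We identify $\mathbb C$ with $\mathbb R^2$ and write $z\cdot w=\operatorname{Re}(z^Hw)$ for scalars and vectors. For $\lambda\in\mathbb C^n$, let $\mathcal V_\lambda$ be the closed set of matrices with eigenvalues $\lambda_1,\dots,\lambda_n$.

**Definition 1.** A global minimizer of $\|X-M\|$ on $\mathcal V_\lambda$ is a *nearest solution*. A local minimizer is a *locally nearest solution*.

Let $\mathcal O(M)$ be the set of matrices $R=Q^HMQ$ with $Q$ unitary. We denote the diagonal of $R$ by $d$ and put
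$$
\Phi(R)=\sum_{i<j}\big(|R_{ij}|^2-|R_{ji}|^2\big),\qquad \ell_v(R)=v\cdot d,\qquad J_\lambda(R)=\|d\|^2-4\ell_\lambda(R)-\Phi(R).
$$
If $X=QTQ^H$, where $T$ is upper triangular with diagonal $\lambda$, then
$$
\|X-M\|^2=\|\lambda\|^2+\tfrac12\|M\|^2+\tfrac12J_\lambda(R)+\sum_{i<j}|T_{ij}-R_{ij}|^2. \tag{2}
$$
This is the reformulation used in [11, 12].

**Lemma 1.**

(a) *Every locally nearest solution satisfies (1). In particular, (1) has a solution in every $\mathcal V_\lambda$.*

(b) *If the sublevel sets of $J_\lambda$ on $\mathcal O(M)$ are connected, so are those of $\|X-M\|$ on $\mathcal V_\lambda$. For distinct $\lambda_j$ the converse holds.*

(c) *For distinct $\lambda_j$, $X$ is locally nearest if and only if $T$ and $R$ agree above the diagonal and $R$ is a local minimizer of $J_\lambda$.*

*Proof.* The derivative of $\|\mathrm e^{tZ}X\mathrm e^{-tZ}-M\|^2$ at $t=0$ is $2\operatorname{Re}\operatorname{tr}(Z[X,(X-M)^H])$. This proves (a).

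The unitary matrices commuting with $M$ form a connected group, so the open map $Q\mapsto R$ has connected fibres. The map $(Q,T)\mapsto X$ is continuous and onto $\mathcal V_\lambda$. For distinct eigenvalues it is also open with connected fibres, because Schur vectors are unique up to phases and can locally be chosen continuously. Now (b) and (c) follow from (2). ∎

**Lemma 2.** *At a local minimizer of $J_\lambda$ we have $|R_{j+1,j}|\le|R_{j,j+1}|$ for every $j$.*

*Proof.* A unitary similarity in the coordinates $j,j+1$ changes $J_\lambda$ only through the corresponding diagonal block. Write the traceless part of this block as $\sum_l(h_l+\mathrm ik_l)P_l$, where $h,k\in\mathbb R^3$ and the $P_l$ are the Pauli matrices. The similarity replaces the third axis by an arbitrary unit vector $v$. With $x=(h\cdot v,k\cdot v)$, the new entries satisfy
$$
d_j-d_{j+1}=2(x_1+\mathrm ix_2),\qquad |R_{j,j+1}|^2-|R_{j+1,j}|^2=4(h\times k)\cdot v .
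$$
Suppose that the last quantity is negative. Then the Gram matrix $G$ of $h,k$ is invertible and $x$ is a local coordinate on the sphere. Up to an affine function of $x$,
$$
J_\lambda=2\|x\|^2+4\sqrt{\det G}\,\sqrt{1-x^TG^{-1}x}.
$$
Since $\sqrt{\det G}\operatorname{tr}G^{-1}\ge2$, the Laplacian is negative for $x\ne0$. The strong minimum principle excludes a local minimum. ∎

For $\nu\in\mathbb C$ put $\mu=\sqrt{1+|\nu|^2}$ and $gz=\mu z+\nu\bar z$. These are the positive definite maps of $\mathbb R^2$ of determinant one, and $g^{-1}z=\mu z-\nu\bar z$. For a matrix we set $gR=\mu R+\nu R^H$. Every filled ellipse has the form
$$
E=\{c+r\,g\omega:\ |\omega|\le1\},\qquad c\in\mathbb C,\quad r>0.
$$
By the Joukowski map $\zeta\mapsto c+r(\mu\zeta+\nu/\zeta)$, each $z\notin E$ is uniquely of the form
$$
z=c+r(\cosh\tau\;g+\sinh\tau\;g^{-1})\,\omega,\qquad \tau=\tau(z)>0,\quad|\omega|=1.
$$
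Replacing $\tau$ by $-\tau$ gives the Schwarz reflection $z^*$ of $z$ [6]. For $z\in E$ we put $\tau(z)=0$ and $z^*=z$. Finally, let
$$
u_E(z)=\tfrac12|z-z^*|^2+r^2\big(\sinh2\tau(z)-2\tau(z)\big),\qquad F_r(x)=\inf_{\tau>0}\big(x^2\coth\tau+4r^2\tau\big).
$$
The function $F_r$ increases on $x\ge0$, and $F_r(2r\sinh\tau)=2r^2(\sinh2\tau+2\tau)$.

**Lemma 3.** *For $d\in\mathbb C$ and $\tau>0$ let*
$$
\varphi_z(d,\tau)=|d|^2-4(z-c)\cdot d+|gd|^2\coth\tau+4r^2\tau,
$$
*and let $\varphi_z(0,0)=0$. Then $\varphi_z-|d|^2$ is convex. The only minimizer of $\varphi_z$ is $(z-z^*,\tau(z))$, and the minimum is $-2u_E(z)$.*

*Proof.* The function $|y|^2/x$ is jointly convex and decreases in $x>0$, while $\tanh$ is concave. This gives convexity.

For $z\notin E$ we have $z-z^*=2r\sinh\tau\,g^{-1}\omega$. Substitution shows that the gradient vanishes at the stated point and gives the value. For $z\in E$, the inequality $\coth\tau\ge1/\tau$ gives
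$$
|gd|^2\coth\tau+4r^2\tau\ge4r|gd|\ge4(z-c)\cdot d .
$$
The minimizing $d$ is unique because $|d|^2$ is strictly convex, and it determines $\tau$. ∎

**Lemma 4.** *For every square matrix $R$, every $g$ and every $r>0$,*
$$
\Phi(R)+\sum_jF_r(|gd_j|)\le\sum_jF_r(\sigma_j(gR)). \tag{3}
$$

*Proof.* Since $\Phi(gR)=\Phi(R)$ and $gR$ has diagonal entries $gd_j$, we may take $g$ to be the identity. For the disc of radius $r$ centred at $0$ we have $u_E(z)=u(|z|)$, where
$$
u(y)=0\quad(y\le r),\qquad u(y)=y^2-r^2-2r^2\log(y/r)\quad(y>r).
$$
Differentiation gives $\max_{y\ge0}(2xy-u(y))=\frac12(x^2+F_r(x))$ for $x\geq 0$.

Let $T$ be upper triangular, equal to $R$ above the diagonal, with an arbitrary diagonal $z$. Put $h(y)=y^2-u(y)$. As $yh'(y)=2\min(y,r)^2$, the function $h(\mathrm e^x)$ is convex and increasing. The inequalities of Weyl and von Neumann [7] therefore give
$$
\sum h(|z_j|)\le\sum h(\sigma_j(T)),\qquad \operatorname{Re}\operatorname{tr}(T^HR)\le\sum\sigma_j(T)\sigma_j(R).
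$$
Consequently
$$
\begin{aligned}
\sum_{i<j}|R_{ij}|^2+\sum_j\big(2z_j\cdot d_j-u(|z_j|)\big)
&=2\operatorname{Re}\operatorname{tr}(T^HR)-\|T\|^2+\sum_j h(|z_j|)\\
&\le\sum_j\big(2\sigma_j(T)\sigma_j(R)-u(\sigma_j(T))\big)\\
&\le\tfrac12\|R\|^2+\tfrac12\sum_j F_r(\sigma_j(R)).
\end{aligned}
$$
Maximizing over $z$ yields (3). ∎

**Theorem 5.** *For all $M$ and $\lambda$, and every ellipse $E$,*
$$
\operatorname{dist}(M,\mathcal V_\lambda)^2\ \ge\ D(E):=\|\lambda\|^2+\tfrac12\|M\|^2-2c\cdot\operatorname{tr}M-\sum_ju_E(\lambda_j)-\tfrac12\sum_jF_r(\sigma_j(gM)).
$$
*Suppose that some $R\in\mathcal O(M)$ has $d_j=\lambda_j-\lambda_j^*$ for all $j$ and gives equality in (3). Then $R$ minimizes $J_\lambda$ and the bound is exact. Moreover, for every nearest solution $X$, the eigenvalues of $X-M$ are $\lambda_1^*,\dots,\lambda_n^*$.*

*Proof.* By (3), every $R\in\mathcal O(M)$ satisfies
$$
J_\lambda(R)\ge\sum_j\inf_\tau\varphi_{\lambda_j}(d_j,\tau)-4c\cdot\operatorname{tr}M-\sum_jF_r(\sigma_j(gM)).
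$$
Lemma 3 and (2) give the bound and the criterion for equality. When the bound is exact, every minimizer has $d_j=\lambda_j-\lambda_j^*$. Then $T-R$ is lower triangular with diagonal entries $\lambda_j^*$. ∎

### 2.1 Case of rank one

Let $M$ be nonnormal and of rank one. Its unitary similarity class is determined by $\alpha=\operatorname{tr}M$ and $\sigma=\|M\|>|\alpha|$. Here discs suffice. Outside a disc we have $z^*=c+r^2/(\bar z-\bar c)$ and $\tau(z)=\log(|z-c|/r)$. Consider the three real equations
$$
\sum_j(\lambda_j-\lambda_j^*)=\alpha,\qquad 2r\sinh\Big(\sum_j\tau(\lambda_j)\Big)=\sigma \tag{4}
$$
for the centre $c$ and the radius $r>0$.

**Theorem 6.** *Let $M$ be nonnormal of rank one. If no value occurs $n-1$ or more times in $\lambda$, then (4) has a solution.*

*For any $\lambda$ and any solution of (4), put $\theta_j=\sum_{i\le j}\tau(\lambda_i)$ and choose $x,y\in\mathbb C^n$ with*
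$$
|x_j|^2=r(\mathrm e^{-2\theta_{j-1}}-\mathrm e^{-2\theta_j}),\qquad |y_j|^2=r(\mathrm e^{2\theta_j}-\mathrm e^{2\theta_{j-1}}),\qquad x_j\bar y_j=\lambda_j-\lambda_j^*.
$$
*Then $xy^H=Q^HMQ$ for a unitary $Q$. A nearest solution is $QTQ^H$, where $T$ is upper triangular with diagonal $\lambda$ and $T_{ij}=x_i\bar y_j$ for $i<j$.*

*Proof.* Write $\tau_j=\tau(\lambda_j)$. The conditions on $x,y$ are compatible, since $|x_jy_j|=2r\sinh\tau_j$. By (4), $R=xy^H$ has trace $\alpha$ and norm $\sigma$, so it lies in $\mathcal O(M)$. Telescoping gives
$$
\Phi(R)=\sum_j|y_j|^2\Big(\sum_{i<j}|x_i|^2-\sum_{i>j}|x_i|^2\Big)=2r^2\Big(\sinh2\theta_n-\sum_j\sinh2\tau_j\Big).
$$
This is equality in (3), so Theorem 5 applies.

For solvability, regard $D$ on discs as a function of $(c,r)$. It extends continuously to $r=0$, and for $r>0$
$$
\nabla_cD=2\sum_j(\lambda_j-\lambda_j^*)-2\alpha,\qquad \frac{\partial D}{\partial (r^2)}=2\sum_j\tau_j-2\operatorname{arsinh}\frac{\sigma}{2r}.
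$$
Let $m=\max(|c-\lambda_1|-r,0)$. From $u_E(\lambda_1)\ge m^2$ and $F_r(\sigma)\ge4r\sigma$ we obtain
$$
D\le\text{const}-2r(\sigma-|\alpha|)+2|\alpha|m-m^2 .
$$
Hence $D$ attains its maximum. For each $c$, at least two of the $\lambda_j$ differ from $c$, so $\partial D/\partial(r^2)>0$ for small $r$. The maximizer therefore has $r>0$ and solves (4). ∎

As an example, let $\lambda=0$ and $\alpha\ne0$. Then (4) is solved by $r=\sigma/(2\sinh n\tau)$ and $c=-r\mathrm e^\tau\alpha/|\alpha|$, where $\tau>0$ satisfies $\sinh n\tau/(n\sinh\tau)=\sigma/|\alpha|$. The squared distance from $M$ to the nilpotent matrices is
$$
\frac{|\alpha|^2}{n(1-\mathrm e^{-2\tau})}-\frac{\sigma^2}{\mathrm e^{2n\tau}-1}.
$$

### 2.2 Case of a bordered matrix

**Definition 2.** A matrix is *bordered* if it has the form
$$
\alpha ee^H+ea^H+be^H,\qquad \|e\|=1,\quad a,b\perp e,
$$
that is, if its compression to some hyperplane is zero. It is *properly bordered* if $a$ and $b$ are linearly independent.

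Both properties are invariant under adjoints and unitary similarity. Every matrix of rank one is bordered.

Let $R$ be properly bordered. Call an index $j$ *idle* if row $j$ and column $j$ of $R$ vanish. The ranges of $R$ and $R^H$ together span the same space as $e,a,b$, so this means $e_j=a_j=b_j=0$. In particular, at least three indices are not idle. Call $R$ *regular* if its diagonal entries at the non-idle indices are pairwise linearly independent over $\mathbb R$. We need two further lemmas.

**Lemma 7.** *Let $M$ be properly bordered. For almost every $\lambda$, all local minimizers of $J_\lambda$ are regular.*

*Proof.* The pairs $(\lambda,R)$ in which $R$ is an irregular local minimizer form a semialgebraic set. Suppose that its projection on $\lambda$ is not null. The projection then has interior, and it admits a semialgebraic section, which is smooth on some ball [5]. After shrinking the ball, the idle indices of this section $R(\lambda)$ are fixed, and one of the following holds throughout:

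(i) $d_j=0$ for a fixed non-idle $j$;

(ii) $d_l\neq0$ for all non-idle $l$, and $\operatorname{Im}(\bar d_id_j)=0$ for fixed non-idle $i\ne j$.

Let $v$ be the gradient at $d$ of a real polynomial that vanishes along the section. Differentiation with respect to $\lambda$ in the direction $v$ gives $v\cdot\dot d=0$. Differentiating the critical point equation on $\mathcal O(M)$ gives $(\operatorname{Hess}J_\lambda)\dot R=4\operatorname{grad}\ell_v$. Thus the Hessian form vanishes at $\dot R$. Since it is positive semidefinite, $\operatorname{grad}\ell_v=0$.

If $v=z\gamma$ with $z\in\mathbb C$ and $\gamma\in\mathbb R^n$, this says that $\operatorname{diag}(\gamma)$ commutes with $K=\bar zR+zR^H$. In case (i) we may take any $z$, with $\gamma$ the $j$-th unit vector. Hence $j$ is idle, a contradiction.

In case (ii) we get $z=\mathrm id_i$, and $\gamma$ has support $\{i,j\}$. Hence $K_{il}=0$ for all $l\ne j$, and $K_{jl}=0$ for all $l\ne i$. Now $K=ey^H+ye^H$, where $y$ is $za+\bar zb\neq0$ plus a multiple of $e$. For non-idle $l$ we have $e_l\neq0$ and
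$$
K_{il}=e_i\bar e_l\big(y_i/e_i+\overline{y_l/e_l}\big),
$$
and likewise in row $j$. As there is a third non-idle index, all the ratios $y_l/e_l$ coincide. So $y$ is parallel to $e$, again a contradiction. ∎

**Lemma 8.** *Let $n\ge5$, let $M$ be properly bordered, and let the $\lambda_j$ be distinct. Every regular local minimizer $R$ of $J_\lambda$ satisfies the equality conditions of Theorem 5 for some ellipse. Any two regular local minimizers differ by a diagonal unitary similarity.*

*Proof.* We show that local minimality forces the Lagrange multipliers into a region where a change of variables makes the Lagrangian convex.

*Step 1: coordinates.* Write $R$ as in Definition 2, discard the idle indices, and number the others $1,\dots,N$. After a diagonal unitary similarity, all $e_j$ are positive. Put
$$
p_j=e_j^2,\qquad s_j=\alpha+(\bar a_j+b_j)/e_j,\qquad t_j=(\bar a_j-b_j)/e_j .
$$
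Then $R_{ij}=\frac12\sqrt{p_ip_j}\,(s_i+s_j+t_j-t_i)$, so that
$$
d_j=p_js_j,\qquad |R_{ij}|^2-|R_{ji}|^2=p_ip_j(s_i+s_j)\cdot(t_j-t_i). \tag{5}
$$
The matrix stays in $\mathcal O(M)$ as long as the Gram matrix of $e,a,b$ is fixed. This amounts to
$$
\sum p_j=1,\qquad\sum d_j=\alpha, \tag{6}
$$
$$
\begin{gathered}
\sum p_jt_j=0,\qquad \sum p_j\,s_j\cdot t_j=\|a\|^2-\|b\|^2,\\
\sum p_j(|s_j|^2+|t_j|^2)=|\alpha|^2+2\|a\|^2+2\|b\|^2,\qquad \sum p_j(s_j^2-t_j^2)=\alpha^2+4a^Hb,
\end{gathered} \tag{7}
$$
with constant right-hand sides. The Gram map is a submersion at an independent triple, and it ignores the phases of the rows. Hence these nine real constraints have independent gradients, and the Lagrange multipliers exist and are unique.

Let $\eta_j=\eta_0+\sum_{i\le j}p_i$ and $Y_j=Y_0+\sum_{i\le j}d_i$. For $\eta_0=-\frac12$ and $Y_0=-\frac\alpha2$, collecting the coefficient of $t_j$ in (5) gives
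$$
\Phi(R)=2\sum_j t_j\cdot(\eta_jY_j-\eta_{j-1}Y_{j-1}).
$$
Changing $Y_0$ and $\eta_0$ adds arbitrary multiples of the first two left-hand sides of (7). On the affine space (6), the Lagrangian can therefore be written as
$$
L=\sum_j\Big[|d_j|^2-4\lambda_j\cdot d_j-2t_j\cdot(\eta_jY_j-\eta_{j-1}Y_{j-1})+p_j\big(t_j\cdot At_j+s_j\cdot A^\sharp s_j\big)\Big]. \tag{8}
$$
The multipliers are $\eta_0$, $Y_0$ and a real symmetric $2\times2$ matrix $A$, and $A^\sharp$ is the adjugate of $A$. Put
$$
\Delta=\det A,\qquad w_j=\Delta-\eta_j^2,\qquad q_j=s_j\cdot A^\sharp s_j .
$$

*Step 2: stationarity.* Varying $t_j$ gives
$$
At_j=(\eta_jY_j-\eta_{j-1}Y_{j-1})/p_j=Y_j+\eta_{j-1}s_j=Y_{j-1}+\eta_js_j. \tag{9}
$$
For $0<j<N$ let $v=t_{j+1}-t_j$. Varying $\eta_j$ with $d$ and $t$ fixed, and using (9), we find
$$
Av=\eta_{j+1}s_{j+1}-\eta_{j-1}s_j,\qquad q_{j+1}-q_j=v\cdot(\eta_{j+1}s_{j+1}+\eta_{j-1}s_j). \tag{10}
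$$
Multiplying the second relation by $\Delta$ and using $\Delta v=A^\sharp Av$ gives
$$
w_{j+1}q_{j+1}=w_{j-1}q_j. \tag{11}
$$
The relations (10) also give
$$
2\eta_{j-1}\eta_{j+1}\,(s_j+s_{j+1})\cdot v=(\eta_{j+1}+\eta_{j-1})(q_{j+1}-q_j)-(\eta_{j+1}-\eta_{j-1})\,v\cdot Av. \tag{12}
$$

*Step 3: $A$ is positive definite and all $w_j$ are positive.* Suppose first that $N=n\ge5$. For $z\in\mathbb C$ and real $\gamma_j$, the variation $\delta t_j=\gamma_jz$ is tangent to the constraints if
$$
\sum p_j\gamma_j=0,\qquad\sum p_j\gamma_j\,s_j\cdot z=0,\qquad\sum p_j\gamma_jt_j=0.
$$
These four real equations have a nonzero solution. The second order necessary condition gives $z\cdot Az\ge0$. Thus $A\succeq0$ and all $q_j\ge0$.

We claim that no $j$ satisfies
$$
\eta_{j-1}\eta_{j+1}>0,\qquad w_{j-1}\le0,\qquad w_{j+1}\le0. \tag{13}
$$
If both $\eta$'s are positive, then $w_{j+1}<w_{j-1}\le0$, and (11) gives $q_{j+1}\le q_j$. If both are negative, it gives $q_j\le q_{j+1}$. In either case the first term on the right of (12) is nonpositive. By regularity and (10), $Av\ne0$, so $v\cdot Av>0$. Hence $(s_j+s_{j+1})\cdot v<0$, which contradicts (5) and Lemma 2.

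Among three increasing nonzero numbers, two consecutive ones have the same sign. If $\Delta=0$, this produces (13) in whichever of the triples $(\eta_0,\eta_2,\eta_4)$ and $(\eta_1,\eta_3,\eta_5)$ avoids zero. So $\Delta>0$, and all $q_j$ are positive. By (11), the sign of $w_j$ now depends only on the parity of $j$. If $w_j\le0$ for one parity, the corresponding triple avoids zero and again produces (13). Thus all $w_j>0$.

Suppose next that some index is idle. Moving it to another position, together with its eigenvalue, does not change $X$. By Lemma 1(c), this preserves local minimality. Place it just after $j$, where $0\le j\le N$, and give it a weight $p=\varepsilon\ge0$ and arbitrary fixed coordinates $s,t$. By the implicit function theorem, a smooth correction of the other variables restores (6) and (7). Along this curve $dL/d\varepsilon\ge0$ at $\varepsilon=0$, where (8) now has $N+1$ terms.

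By stationarity, this derivative is the same for every correction that restores (6) alone. Subtracting $\varepsilon$ from $p_1$ and $\varepsilon s$ from $d_1$, we find that it equals
$$
t\cdot At-2\eta_j\,s\cdot t+s\cdot A^\sharp s+(\text{an affine function of }s,t).
$$
The quadratic part must be nonnegative. Diagonalizing $A$, we get $A\succeq0$ and $\Delta\ge\eta_j^2$ for $0\le j\le N$. As the $\eta_j$ increase strictly, $\Delta>0$ and $w_j>0$ for $0<j<N$. Since $N\ge3$, (11) gives $w_0,w_N>0$ as well.

*Step 4: the ellipse.* Write $\kappa=\sqrt\Delta$ and $A^\sharp=\kappa g^2$, so that $A=\kappa g^{-2}$. By Step 3, $[\eta_0,\eta_0+1]\subset(-\kappa,\kappa)$. For any positive weights satisfying (6) we may therefore put
$$
\eta_j=\kappa\tanh\theta_j,\qquad\tau_j=\theta_j-\theta_{j-1},\qquad\tilde t_j=t_j-A^{-1}(\eta_jY_j-\eta_{j-1}Y_{j-1})/p_j .
$$
The condition $\sum p_j=1$ fixes $\Theta=\sum\tau_j$. We have $(\kappa^2-\eta_j\eta_{j-1})/(\kappa p_j)=\coth\tau_j$ and the identity
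$$
|\eta Y-\eta'Y'|^2=\eta\eta'|Y-Y'|^2+(\eta-\eta')(\eta|Y|^2-\eta'|Y'|^2). \tag{14}
$$
Completing the square in (8), and applying (14) to the vectors $gY_j$, gives
$$
L=\sum_j\big[|d_j|^2-4\lambda_j\cdot d_j+|gd_j|^2\coth\tau_j+p_j\,\tilde t_j\cdot A\tilde t_j\big]-B. \tag{15}
$$
Here $B=(\eta_N|gY_N|^2-\eta_0|gY_0|^2)/\kappa$ is constant on (6), whatever the number of terms.

At $R$ we have $\tilde t=0$. Stationarity under $\sum d_j=\alpha$ and $\sum\tau_j=\Theta$ provides $c\in\mathbb C$ and $r$ such that $\nabla\varphi_{\lambda_j}(d_j,\tau_j)=0$ for $j\le N$. Here $2r=|gd_j|/\sinh\tau_j>0$. Let $E$ be the ellipse with parameters $c,r,g$. Then
$$
L=\sum_j\varphi_{\lambda_j}(d_j,\tau_j)+\sum_j p_j\,\tilde t_j\cdot A\tilde t_j+\text{const}, \tag{16}
$$
where idle indices may be included with $(d_j,\tau_j)=(0,0)$.

For an idle index, repeat the insertion of Step 3 with $t=A^{-1}(Y_j+\eta_js)$, so that its $\tilde t$ is $O(\varepsilon)$. By (16), all directional derivatives of its function $\varphi$ at the origin are nonnegative. Convexity and Lemma 3 now give $d_j=\lambda_j-\lambda_j^*$ for all $n$ indices.

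*Step 5: equality in (3).* The matrix $gR$ is properly bordered, with coordinates $p_j$, $gs_j$, $g^{-1}t_j$. Let $a',b'$ be its border vectors and let $\beta=\eta_0+\frac12$. Summing (9) with weights $p_j$ gives $\eta_NY_N=\eta_0Y_0$, so $B=-\eta_0\eta_N|g\alpha|^2/\kappa$ by (14). Compare (8) with (15) at $R$, and use (7) for $gR$:
$$
\Phi(R)+\sum_j|gd_j|^2\coth\tau_j=|g\alpha|^2\coth\Theta+2(\kappa-\beta)\|a'\|^2+2(\kappa+\beta)\|b'\|^2. \tag{17}
$$
From $\eta_N-\eta_0=1$ we obtain $2(\kappa\pm\beta)=\coth\Theta+\mathrm e^{\pm(\theta_0+\theta_N)}/\sinh\Theta$. The two nonzero singular values of $gR$ satisfy
$$
\sigma_1^2+\sigma_2^2=|g\alpha|^2+\|a'\|^2+\|b'\|^2,\qquad\sigma_1\sigma_2=\|a'\|\,\|b'\|.
$$
Split $\Theta=\Theta_1+\Theta_2$ so that $\sinh\Theta_1/\sinh\Theta_2=\sigma_1/\sigma_2$. The right-hand side of (17) is at least
$$
(\sigma_1^2+\sigma_2^2)\coth\Theta+\frac{2\sigma_1\sigma_2}{\sinh\Theta}=\sigma_1^2\coth\Theta_1+\sigma_2^2\coth\Theta_2 .
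$$
Adding $4r^2\Theta$ gives $\Phi(R)+\sum F_r(|gd_j|)\ge F_r(\sigma_1)+F_r(\sigma_2)$. So (3) is an equality.

By Theorem 5, every regular local minimizer is global. A second one therefore gives the same value of the Lagrangian (16) built from $R$. By Lemma 3 it has the same $d_j$ and $\tau_j$, and $\tilde t=0$. Hence it has the same coordinates $p,s,t$. ∎

We can now solve the nearness problem for bordered matrices.

**Theorem 9.** *Let $n\ge5$ and let $C$ be bordered.*

(a) *If $C$ is properly bordered, then for almost every $\lambda$ there is exactly one locally nearest solution $X$, up to unitary similarities that fix $C$. For these $\lambda$, the eigenvalues of $X-C^H$ are the reflections $\lambda_j^*$ for an ellipse that maximizes $D$.*

(b) *For every $\lambda$, the sublevel sets of $\|X-C^H\|$ on $\mathcal V_\lambda$ are connected, and*
$$
\operatorname{dist}(C^H,\mathcal V_\lambda)^2=\sup_ED(E).
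$$

*Proof.* Part (a) follows from Lemmas 1, 7 and 8 and Theorem 5.

For the data in (a), the local minimizers of $f(Q)=J_\lambda(Q^HMQ)$ on the unitary group form a connected set. If a sublevel set were split into two nonempty compact sets, each would contain a local minimizer. So the sublevel sets are connected.

This property passes to uniform limits $f_k\to f$. Indeed, suppose that $\{f\le\rho\}$ is covered by two disjoint open sets and meets both. Then $f>\rho+2\varepsilon$ outside them for some $\varepsilon>0$, and they separate $\{f_k\le\rho+\varepsilon\}$ for large $k$. The data in (a) are dense among all pairs $(M,\lambda)$ with $M$ bordered, so Lemma 1(b) gives connectedness in general.

The distance formula holds for the data in (a). The strong convexity in Lemma 3 gives, for every ellipse,
$$
u_E(z')\le u_E(z)+2(z-z^*)\cdot(z'-z)+2|z'-z|^2 .
$$
For the ellipses in (a), $|\lambda_j-\lambda_j^*|=|d_j|\le\|M\|$. Hence a small change of $\lambda$ lowers $D(E)$ by an amount that is uniformly small over these ellipses. The formula thus extends to every $\lambda$ when $M$ is properly bordered.

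For the remaining $M$, choose orthonormal $y,y'$ orthogonal to $e,a,b$. The matrix $M_\varepsilon=M+\varepsilon(ey^H+y'e^H)$ is properly bordered and has the same trace. Since $gM$ is a compression of $gM_\varepsilon$ padded with zeros, $\sigma_j(gM)\le\sigma_j(gM_\varepsilon)$. So $D(E)$ for $M$ is at least $D(E)$ for $M_\varepsilon$ minus $\varepsilon^2$. Let $\varepsilon\to0$. ∎

## 3 Hermitian corrections

The matrices $C$ associated in [4] with perturbed Hermitian matrices are antihermitian. For multiples of Hermitian matrices the problem reduces to known results, in any rank.

**Theorem 10.** *Let $M=\omega H$ with $|\omega|=1$ and $H$ Hermitian. Let $\Pi$ be the convex hull of the permutations of the eigenvalue vector of $H$, and let $x=\operatorname{Re}(\bar\omega\lambda)$. The sublevel sets of $\|X-M\|$ on $\mathcal V_\lambda$ are connected, and*
$$
\operatorname{dist}(M,\mathcal V_\lambda)^2=\|\lambda\|^2+\tfrac12\|H\|^2-2\|x\|^2+\tfrac12\operatorname{dist}(2x,\Pi)^2 .
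$$

*Proof.* Here $\Phi=0$, so $J_\lambda=\|\bar\omega d-2x\|^2-4\|x\|^2$. The diagonal map on $\mathcal O(H)$ has image $\Pi$, by the Schur–Horn theorem, and has connected fibres, by Atiyah's theorem [2]. The preimage of a closed ball is therefore connected. Apply (2) and Lemma 1(b). ∎

## 4 Corrections with spurious minima

We now show that, when $\ker C\cap\ker C^H\neq\{0\}$, Theorems 9 and 10 cover the only classes with connected sublevel sets.

Say that a continuous function $f$ on a compact metric space has a *trap* if some set $\{f\le\rho\}$ is the disjoint union of nonempty compact sets $S,S'$ with $\min_Sf>\min_{S'}f$. A minimizer on $S$ is then local but not global. Traps pull back under continuous surjections. They persist under small uniform perturbations, by the argument used for limits in Theorem 9.

Call $M$ *trapping* if some $\ell_v$ has a trap on $\mathcal O(M)$. Put
$$
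\mathcal P=\{\bar zM+zM^H:\ z\in\mathbb C\},\qquad\mathcal Z=\ker M\cap\ker M^H .
$$
The real space $\mathcal P$ has dimension two unless $M$ is a multiple of a Hermitian matrix. If $q_1,\dots,q_n$ are the columns of $Q$, the functions $\ell_v$ are exactly the sums $\sum q_j^HH_jq_j$ with $H_j\in\mathcal P$. The next lemma is a form of Kuiper's top-set argument [10].

**Lemma 11.**

(a) *If $\ell_v$ has a trap on the set of minimizers of some $\ell_{v_0}$, then $M$ is trapping.*

(b) *Let $\mathcal E$ be the eigenspace of the least eigenvalue of $H\in\mathcal P$, and let $1\le m\le\dim\mathcal E$. Suppose that the compressions of $M$ to the orthogonal complements of the $m$-dimensional subspaces of $\mathcal E$ are all unitarily similar to one trapping matrix $M_1$. Then $M$ is trapping.*

*Proof.* (a) Choose neighbourhoods $U,U'$ of $S,S'$ in $\mathcal O(M)$, with disjoint closures, such that $\inf_U\ell_v>\min_{S'}\ell_v$. By compactness, for large $t$ the set where $\ell_v+t(\ell_{v_0}-\min\ell_{v_0})\le\rho$ lies in $U\cup U'$. This gives a trap.

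(b) The function $\sum_{j\le m}q_j^HHq_j$ is least exactly when $q_1,\dots,q_m\in\mathcal E$. Taking the trailing principal submatrix maps this set onto $\mathcal O(M_1)$. Pull back the trap and use (a). ∎

**Lemma 12.** *Suppose that $\mathcal Z\ne\{0\}$, that $\dim\mathcal P=2$, and that some member of $\mathcal P$ is positive semidefinite with kernel $\mathcal Z$. Then $M$ is trapping.*

*Proof.* By Lemma 11(b) we may assume that $\dim\mathcal Z=1$. The positive semidefinite members of $\mathcal P$ form a pointed plane cone with interior. Its edges are spanned by matrices $H_1,H_2$ whose restrictions to $\mathcal Z^\perp$ have nonzero kernels $\mathcal G_1,\mathcal G_2$. These kernels meet only in $0$, so the cosine $\gamma$ of the least angle between them is below one. Scale the matrices so that the least Rayleigh quotients of $H_2$ on $\mathcal G_1$ and of $H_1$ on $\mathcal G_2$ equal one.

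The function $q_1^HH_1q_1+q_2^HH_2q_2$ is least when $q_i\in\mathcal G_i\oplus\mathcal Z$ for $i=1,2$. On this set, let $x_i$ be the squared norm of the component of $q_i$ in $\mathcal G_i$. It is a continuous function of $R$. Orthogonality of $q_1$ and $q_2$ gives
$$
(1-x_1)(1-x_2)\le\gamma^2x_1x_2 .
$$
Hence $x_1+x_2\ge1$, and $x_1+x_2\ge2/(1+\gamma)$ when $x_1=x_2$.

Take $1<\rho<2/(1+\gamma)$ and $f=q_1^HH_2q_1+\rho\,q_2^HH_1q_2$, so that $f\ge x_1+\rho x_2$. The set $\{f\le\rho\}$ splits into a part $S$, where $x_2>x_1$, and a part $S'$, where $x_2<x_1$. With $q_1\in\mathcal Z$ we can attain $f=\rho$ in $S$. With $q_2\in\mathcal Z$ we can attain $f=1$ in $S'$. Since $f>1$ on $S$, this is a trap, and Lemma 11(a) applies. ∎

**Lemma 13.** *Suppose that $\mathcal Z\ne\{0\}$, that $\dim\mathcal P=2$, and that some member of $\mathcal P$ has at least two positive eigenvalues, counted with multiplicity. Then $M$ is trapping.*

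*Proof.* Let $M$ be a counterexample of least order. Among the members with two or more positive eigenvalues, choose $H$ with the most distinct eigenvalues. Near $H$ the multiplicities are constant and the eigenspaces vary smoothly. The inertia is constant too, since $0$ is always an eigenvalue. Every $K\in\mathcal P$ compresses to a scalar on each eigenspace of $H$, namely the derivative of the corresponding eigenvalue of $H+tK$. The same holds at members near $H$.

If $H\succeq0$, then $H\pm tK\succeq0$ for small $t$. This gives $\ker H=\mathcal Z$, which Lemma 12 excludes. So the least eigenvalue of $H$ is negative; let $\mathcal E$ be its eigenspace.

By minimality and Lemma 11(b), the compressions of the members of $\mathcal P$ to $\mathcal E^\perp$ form a line. Choose $K\ne0$ in $\mathcal P$ with zero compression there. The same argument applies to $H_t=H+tK$ and its lowest eigenspace $\mathcal E_t$. Thus $K-\varepsilon(t)H_t$ compresses to zero on $\mathcal E_t^\perp$, for a continuous function $\varepsilon$ with $\varepsilon(0)=0$. We claim that $\varepsilon$ vanishes near $0$.

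Suppose that $H$ has only one negative eigenvalue, counted with multiplicity. Then $K-\varepsilon(t)H_t$ has rank at most two. Since $\operatorname{rank}H\ge3$, only finitely many lines of $\mathcal P$ consist of such matrices. By continuity, $K-\varepsilon(t)H_t$ is parallel to $K$, so $\varepsilon(t)=0$.

Suppose instead that $H$ has at least two negative eigenvalues, and let $\mathcal E'$ be its highest eigenspace. Minimality, applied with $-H$, shows that $K$ compresses to a multiple of $H$ on $\mathcal E'^\perp$. With respect to the eigenspaces of $H$, the matrix $K$ therefore vanishes except for a scalar block on $\mathcal E$ and a block coupling $\mathcal E$ with $\mathcal E'$.

If $K$ annihilates an eigenvector $v\perp\mathcal E$ of $H$ with nonzero eigenvalue, then $v\perp\mathcal E_t$, and again $\varepsilon(t)=0$. Otherwise $H$ has just two distinct nonzero eigenvalues, and the coupling block is nonzero. Its singular value decomposition splits $M$ into blocks of order at most two. As $H_t$ also has just two distinct nonzero eigenvalues, the coupling block is square with equal singular values. So $M$ is the direct sum of a zero matrix and at least two copies of one $2\times2$ matrix. The unitary matrices commuting with $M$ then act transitively on the unit vectors of $\mathcal E$. Deleting one such vector preserves the hypotheses, which contradicts minimality by Lemma 11(b). The claim is proved.

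It follows that all eigenvalues of $H_t$ except the least are constant. By the trace, the least one is affine in $t$, say with slope $k$. Comparing the coefficients of $t^2$ in $\operatorname{tr}H_t^2$ gives $\|K\|^2=k^2\dim\mathcal E$. So $K$ is $k$ times the projector onto $\mathcal E$, and $M$ is normal.

The nonzero eigenvalues of $M$ span the real plane. If there are only two of them, counted with multiplicity, Lemma 12 applies. Otherwise the convex hull of the spectrum has at least two nonzero vertices, and one copy of one of these can be deleted so that the rest still span the plane. The hypotheses are preserved, and Lemma 11(b) again contradicts minimality. ∎

The classification follows.

**Theorem 14.** *Let $n\ge5$ and let $C\in\mathbb C^{n\times n}$ satisfy $\ker C\cap\ker C^H\ne\{0\}$. The following are equivalent.*

(i) *For every $\lambda$, all sublevel sets of $\|X-C^H\|$ on $\mathcal V_\lambda$ are connected.*

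(ii) *$C$ is a multiple of a Hermitian matrix, or $C$ is bordered.*

*If (ii) fails, then for a nonempty open set of spectra there is a locally nearest solution of (1) that is not nearest.*

*Proof.* Theorems 9 and 10 show that (ii) implies (i). Suppose that (ii) fails, so that $\dim\mathcal P=2$. We first show that some member of $\mathcal P$ has two positive eigenvalues.

If not, every member has at most one eigenvalue of each sign. Since $\dim\mathcal P=2$, some member has rank two. In a suitable orthonormal basis, $\mathcal P$ is spanned by
$$
H=\begin{bmatrix}H_0&0\\0&0\end{bmatrix},\qquad K=\begin{bmatrix}K_0&W\\W^H&K_1\end{bmatrix},
$$
with $H_0$ invertible of order two. The Schur complement in $H+tK$ vanishes for small $t$. Hence $K_1=0$ and $W^H(H_0+tK_0)^\sharp W=0$, where $\sharp$ again denotes the adjugate.

If $W\ne0$, a nonzero vector $y\in\mathbb C^2$ orthogonal to a nonzero column of $W$ satisfies $y^HH_0y=y^HK_0y=0$. If $W=0$, such a vector exists by the Toeplitz–Hausdorff theorem, since no real combination of $H_0$ and $K_0$ is definite. In both cases $y^HW=0$; in the first, this is because the range of $W$ is isotropic for a nondegenerate form and is therefore a line. So $M$ compresses to zero on the hyperplane $\mathbb Cy\oplus\mathbb C^{n-2}$. Thus $M$ is bordered, a contradiction.

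By Lemma 13, some $\ell_v$ has a trap. As $t\to\infty$, $J_{-tv/4}/t$ tends uniformly to $\ell_v$. Hence $J_\lambda$ has a trap for all $\lambda$ in a nonempty open set, in which we may take the $\lambda_j$ distinct. Lemma 1(b) and (c) conclude the proof. ∎

For $n\geq 5$, this sorts the low-rank cases treated in [4]. A matrix $C$ of rank one, and the antihermitian $C$ of a perturbed Hermitian matrix, satisfy (i). A matrix $C=UV^H$ with $U,V\in\mathbb C^{n\times2}$ and $\operatorname{rank}[U,V]=4$ never does. This last class is the one used there for perturbed unitary matrices.

## 5 Conclusions

For a given $C$, the commutator equation has solutions with every spectrum, and distance from $C^H$ selects among them. When $n\ge5$ and $\ker C\cap\ker C^H\ne\{0\}$, this distance has connected sublevel sets for all spectra exactly in two cases. For multiples of Hermitian matrices its minimum is given by projection onto a polytope, and for bordered matrices by a supremum over ellipses.

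We have not classified the matrices of order at most four, or those without a common null vector. The latter require a different statement, since replacing $C$ by $C+\gamma I$ only translates the problem.

## References

[1] V. I. Arnold. On matrices depending on parameters. *Russian Math. Surveys*, 26(2):29–43, 1971.

[2] M. F. Atiyah. Convexity and commuting Hamiltonians. *Bull. London Math. Soc.*, 14:1–15, 1982.

[3] R. Bevilacqua and G. M. Del Corso. A condensed representation of almost normal matrices. *Linear Algebra Appl.*, 438(11):4408–4425, 2013.

[4] R. Bevilacqua, G. M. Del Corso, and L. Gemignani. Block tridiagonal reduction of perturbed normal and rank structured matrices. arXiv:1306.5607, 2013.

[5] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] P. J. Davis. *The Schwarz Function and Its Applications*. Mathematical Association of America, 1974.

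[7] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[8] E. Kokabifar, G. B. Loghmani, and S. M. Karbassi. Nearest matrix with prescribed eigenvalues and its applications. arXiv:1401.0482, 2014.

[9] D. Kressner, E. Mengi, I. Nakić, and N. Truhar. Generalized eigenvalue problems with specified eigenvalues. *IMA J. Numer. Anal.*, 34:480–501, 2014.

[10] N. H. Kuiper. Minimal total absolute curvature for immersions. *Invent. Math.*, 10:209–238, 1970.

[11] R. Lippert and A. Edelman. Nonlinear eigenvalue problems with orthogonality constraints. In *Templates for the Solution of Algebraic Eigenvalue Problems*. SIAM, 2000.

[12] V. Noferini and F. Poloni. Nearest Ω-stable matrix via Riemannian optimization. *Numer. Math.*, 148(4):817–851, 2021.

[13] V. Noferini and F. Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.

[14] N.-K. Tsing. The constrained bilinear form and the C-numerical range. *Linear Algebra Appl.*, 56:195–206, 1984.

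[15] R. Westwick. A theorem on numerical range. *Linear and Multilinear Algebra*, 2:311–315, 1975.
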